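\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dom}{\vartriangleleft}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{On multirate splitting methods of nearly linear cost\\ for non-Hermitian positive definite linear systems\\ with bounded edge P\'eclet numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Hermitian positive definite systems $Ax=b$ with $k\times k$ blocks are studied on an arbitrary graph with $n$ vertices and $m$ edges. We assume that the Hermitian part of $A$ dominates a given connection Laplacian, and that the blocks of $A$ on an edge $e$ have norm at most $p_e\ge1$ times the weight of $e$. i) We introduce a splitting method whose terms are refreshed at different rates, and prove that it converges for all rates when the terms satisfy a sector condition. ii) We give a randomized construction of such a splitting. With high probability it solves the system to relative energy error $\epsilon$ in $\tau(k\log\tau)^{O(1)}\log(1/\epsilon)$ operations of exact arithmetic, where $\tau=n+m+\sum_v(\sum_{e\ni v}p_e^2)^{1/2}$. No other dependence on the entries of $A$ occurs. For fixed $k$ the cost is nearly linear if the $p_e$ are bounded, and even if they grow like the square root of the average degree. Applications include Rusanov discretizations of positive symmetric hyperbolic systems on arbitrary meshes, and Wilson--Dirac matrices of positive bare mass.
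\end{abstract}

\section{Introduction}

Discretized equations of transport, fluid flow and lattice field theory lead to systems
\begin{equation}\label{sys}
Ax=b,\qquad A=[A_{uv}]_{u,v\in V},\quad A_{uv}\in\C^{k\times k},\quad |V|=n,
\end{equation}
with a sparse non-Hermitian matrix. Throughout, $A$ is \emph{positive definite}, meaning that $H=(A+A^*)/2$ is Hermitian positive definite. We put $S=A-H$.

Zhang, Luo and Zhu \cite{ZLZ} studied the multisplitting method of O'Leary and White \cite{OW} for (\ref{sys}). They proved convergence for scalar weights and \emph{extended $P$-regular} splittings, which are the splittings $A=M-N$ with $M^*A^{-*}A+N$ positive definite. They also observed that this condition is hard to use constructively. In the same paper they introduced extended $H$-matrices, which enlarge the classes that Elsner and Mehrmann \cite{EM} and Nabben \cite{Na} had abstracted from the Euler equations.

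Convergence theorems of this kind leave open how much work is needed. The HSS iteration \cite{BGN} has a rate bound, but each step solves a system with a shift of $S$. Preconditioning by $H$ gives iteration bounds that grow with $\rho(H^{-1}S)$ \cite{Wi,Sp}. Solvers of nearly linear cost on arbitrary graphs are known when
\begin{itemize}
\item $A$ is real, symmetric and diagonally dominant \cite{ST2};
\item $A$ is Hermitian and block diagonally dominant \cite{KLPSS};
\item $A$ is real and diagonally dominant by rows or columns \cite{C17,C18,PS}, or is an $M$-matrix \cite{AJSS}, with logarithms of condition numbers in the bounds.
\end{itemize}
Matrices of hyperbolic \emph{systems} in general lie outside these classes. They are not Hermitian, and it can happen that no block scaling makes them diagonally dominant (Example \ref{ex:dirac}). We give a solver that covers them under the following hypothesis.

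\begin{definition}\label{def:cert}
A \emph{connection graph} is a multigraph in which each edge $e=(u,v)$ has a weight $w_e>0$ and a unitary matrix $U_e\in\C^{k\times k}$. Its Laplacian $L$ is the Hermitian matrix with
\[
x^*Lx=\sum_{e=(u,v)}w_e\|x_u-U_ex_v\|^2 .
\]
Given coefficients $B_e,B_e'\in\C^{k\times k}$ and any two vertices $u,v$, the \emph{edge term} $A_e(u,v)$ is the matrix with
\[
x^*A_e(u,v)y=x_u^*B_eU_ey_v+x_v^*U_e^*B_e'y_u .
\]
A \emph{certificate} for $A$ is a loopless connection graph $G=(V,E)$, together with coefficients and numbers $p_e\ge1$, such that
\begin{equation}\label{cert}
H\succeq L,\qquad A=D+\sum_{e=(u,v)\in E}A_e(u,v),\qquad \|B_e\|,\|B_e'\|\le p_ew_e,
\end{equation}
where $D$ is block diagonal. With $m=|E|$, its \emph{size} is
\begin{equation}\label{tau}
\tau=n+m+\sum_{v\in V}\Big(\sum_{e\ni v}p_e^2\Big)^{1/2}.
\end{equation}
\end{definition}

The number $p_e$ compares coupling with dissipation on $e$, so we call it the edge P\'eclet number. The skew-Hermitian parts of the diagonal blocks are unrestricted. In the applications of Section \ref{sec:app} a certificate is read off from $A$.

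Our main result, Theorem \ref{main}, takes a certificate and constructs, with high probability, an extended $P$-regular splitting that halves the error in the $H$-norm. The construction and each step cost $\tau(k\log\tau)^{O(1)}$ operations. If all $p_e\le p$, then
\begin{equation}\label{unif}
\tau\le n+m+p\sqrt{2mn}.
\end{equation}
Thus, for fixed $k$ and $p=O(1+\sqrt{m/n})$, the cost per digit is within a polylogarithmic factor of the cost of reading $A$. The bound counts sequential operations in exact arithmetic. We make no claim about rounding errors or parallel depth.

The underlying iteration divides the explicit part of a splitting into several terms,
\begin{equation}\label{split}
A=M-N_0-N_1-\cdots-N_{d-1},
\end{equation}
and refreshes the term $N_i$ only once in $\ell_i$ steps. Let $S_i=(N_i-N_i^*)/2$.

\begin{algorithm}[Multirate splitting method]\label{alg}
Choose positive integers $\ell_0,\dots,\ell_{d-1}$ and a vector $x^{(0)}$. Put $y_{i,0}=y_{i,-1}=x^{(0)}$.
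\begin{itemize}
\item At the start of the $s$th period of level $i$, which consists of the steps $(s-1)\ell_i<t\le s\ell_i$, compute
\[
g_{i,s}=N_iy_{i,s-1}+S_i(y_{i,s-1}-y_{i,s-2}).
\]
\item In step $t=1,2,\dots$, solve $Mx^{(t)}=b+\sum_i g_{i,\lceil t/\ell_i\rceil}$.
\item At the end of the $s$th period of level $i$, let $y_{i,s}$ be the mean of its $\ell_i$ iterates.
\end{itemize}
\end{algorithm}

The usual analysis of recursive preconditioning loses a factor on each level, and these factors multiply. For Algorithm \ref{alg} the contributions of the levels add. We shall construct $N_i$ that act on about $\tau/2^i$ vertices, have size about $2^i$ relative to $H$, and are refreshed $2^i$ times per cycle. Every level then costs about $\tau$ per cycle, and polylogarithmically many cycles halve the error.

Several ingredients come from earlier work. Nested splittings are treated in \cite{LRS}. Averaging over an inner loop while an expensive term is frozen is the idea of gradient sliding \cite{Lan}, and the extrapolation in $g_{i,s}$ is that of Malitsky and Tam \cite{MT}. Adding a Laplacian to make a nonsymmetric problem tolerate crude approximation is the partial symmetrization of Kyng, Meierhans and Probst Gutenberg \cite{KMP}. Sparsification by weight classes, contraction and expanders goes back to \cite{ST1}, and correction of the samples on expanders was used for directed graphs in \cite{C17}. A separator hierarchy on one low-stretch tree appears in \cite{KOSZ}. The square root in (\ref{unif}) resembles the gain from variance reduction in \cite{CJST}.

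Section \ref{sec:pre} collects notation and quoted results. Algorithm \ref{alg} is analysed in Section \ref{sec:conv}. Section \ref{sec:comp} shows how to compress sums of edge terms, and Section \ref{sec:main} constructs the splitting and proves the main theorem. Applications and conclusions occupy Sections \ref{sec:app} and \ref{sec:end}.

\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the semidefinite order, and $H(Q)$, $S(Q)$ for the Hermitian and skew-Hermitian parts of $Q$. A Hermitian matrix $K$ is identified with the form $K[x]=x^*Kx$, and $\|x\|_H=H[x]^{1/2}$. For $K\succeq0$ we write
\[
Q\dom K\quad\text{if}\quad |x^*Qy|^2\le K[x]\,K[y]\ \text{ for all }x,y .
\]
This implies $S(Q)\dom K$ and $-K\preceq H(Q)\preceq K$. By the Cauchy--Schwarz inequality, $Q_1\dom K_1$ and $Q_2\dom K_2$ imply $Q_1\pm Q_2\dom K_1+K_2$.

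Arithmetic operations, square roots, comparisons and random draws have unit cost. We assume $\tau\ge2$. The symbol $\Ot$ hides a constant times a fixed power of $k\log(2\tau)$. \emph{With high probability} (w.h.p.) means with probability at least $1-\tau^{-c}$, where $c$ is any constant fixed in advance. A matrix has \emph{cost} $f$ if it is stored so that it and its adjoint can be applied in $f$ operations. It is \emph{supported} on $R\subseteq V$ if its blocks outside $R\times R$ vanish.

A \emph{change of gauge} is a block diagonal unitary similarity. It preserves weights and the norms of coefficients. For any forest in a connection graph, one traversal finds a gauge in which $U_e=I$ on the forest.

An unweighted multigraph has \emph{conductance} at least $\phi$ if every cut contains at least $\phi$ times as many edges as the smaller of the degree sums of its two sides. By Cheeger's inequality \cite{Ch}, the second eigenvalue of its normalized Laplacian is then at least $\phi^2/2$.

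\begin{theorem}[see \cite{EEST}]\label{tree}
In a connected weighted multigraph with $\mu\ge2$ edges, one can find in time $O(\mu\log^2\mu)$ a spanning tree such that $\sum_ew_er_e=O(\mu\log^3\mu)$. Here $r_e$ is the sum of the reciprocal weights on the tree path between the ends of $e$.
\end{theorem}

\begin{theorem}[see {\cite[Theorem 1.2]{SW}}]\label{sw}
Given a graph with $\mu$ edges and $\phi\in(0,1)$, a randomized algorithm partitions the vertices in time $O(\phi^{-1}\mu\log^4\mu)$. With high probability in $\mu$, each part induces a graph of conductance at least $\phi$, and $O(\phi\mu\log^3\mu)$ edges join different parts.
\end{theorem}

\begin{corollary}\label{exp}
The edges of a loopless multigraph with at most $\tau$ edges can be partitioned, w.h.p.\ and in $\Ot(\tau)$ operations, into subgraphs of conductance at least $\phi$, with $1/\phi=\Ot(1)$, so that each vertex lies in $O(\log\tau)$ of them.
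\end{corollary}

\begin{proof}
Subdivide each edge once to obtain a simple graph. Apply Theorem \ref{sw} to a union of disjoint copies having $\Theta(\tau)$ edges in all, with $\phi$ so small that at most a quarter of the edges are cut. In the best copy, at least half of the original edges have both halves inside a part. Those in one part form a multigraph of conductance at least $\phi$. Indeed, any cut of it extends to the part by placing each midpoint with one of its neighbours, which keeps the size of the cut and does not decrease degree sums. Remove these edges and repeat.
\end{proof}

The next statement is the matrix Bernstein inequality applied to independent sampling.

\begin{theorem}[see {\cite[Theorem 1.6]{Tr}}]\label{bern}
Let $Q_e$ be matrices of order $\nu$, and let $\xi_e$ be independent Bernoulli variables with means $q_e>0$. Suppose that, over the indices with $q_e<1$,
\[
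\|Q_e\|\le q_e/\rho,\qquad \sum Q_eQ_e^*/q_e\preceq I/\rho,\qquad \sum Q_e^*Q_e/q_e\preceq I/\rho .
\]
Then for $0<\varepsilon\le1$ we have $\|\sum_e(\xi_e/q_e-1)Q_e\|\le\varepsilon$ with probability at least $1-2\nu e^{-\rho\varepsilon^2/3}$.
\end{theorem}

When we use this theorem, $\rho$ is at least a large multiple of $\log(k\tau)$. Chernoff's bound then gives $\sum\xi_e=O(\rho+\sum q_e)$ w.h.p.

\section{Convergence of the multirate splitting method}\label{sec:conv}

A single splitting with $N\succeq0$ is known to converge; see \cite{ZB} and \cite[Corollary 2.2]{ZLZ}. The following theorem contains this fact.

\begin{theorem}\label{conv}
Let $A$ be positive definite, and let the terms of (\ref{split}) satisfy
\begin{equation}\label{sector}
H(N_i)\succeq0,\qquad S(N_i)\dom\tfrac12H(N_i).
\end{equation}
Then Algorithm \ref{alg} converges to $x_*=A^{-1}b$ for all periods and every $x^{(0)}$, and
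\begin{equation}\label{energy}
\sum_{t\ge1}H[x^{(t)}-x_*]\le\frac12\sum_{i=0}^{d-1}\ell_i\,H(N_i)[x^{(0)}-x_*].
\end{equation}
\end{theorem}

\begin{proof}
The matrix $M$ is positive definite, so the iterates are defined. The errors satisfy the same recurrence with $b=0$, and we assume $b=0$. Then
\begin{equation}\label{step}
H[x^{(t)}]+\sum_i\re\,x^{(t)*}\big(N_ix^{(t)}-g_{i,\lceil t/\ell_i\rceil}\big)=0 .
\end{equation}
Fix $i$, and write $Z=H(N_i)$, $y_s=y_{i,s}$ and $\Delta_s=y_s-y_{s-1}$. By (\ref{sector}),
\[
\Phi_s:=\tfrac12Z[y_s]+\re\,y_s^*S_i\Delta_s+\tfrac14Z[\Delta_s]\ge0,\qquad \Phi_0=\tfrac12Z[x^{(0)}].
\]
Since $Z[\cdot]$ is convex, the mean of the $i$th summand of (\ref{step}) over the $s$th period of level $i$ is at least
\begin{align*}
\re\,y_s^*(N_iy_s-g_{i,s})
&=\re\,y_s^*(Z\Delta_s+S_i\Delta_s-S_i\Delta_{s-1})\\
&=\Phi_s-\Phi_{s-1}+\tfrac14Z[\Delta_s]+\tfrac14Z[\Delta_{s-1}]-\re\,\Delta_s^*S_i\Delta_{s-1}\\
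&\ge\Phi_s-\Phi_{s-1}.
\end{align*}
The last step uses (\ref{sector}) again. Sum (\ref{step}) from $t=1$ to any common multiple of the periods. The $i$th summand contributes at least $-\ell_i\Phi_0$. This proves (\ref{energy}), and convergence follows from $H\succ0$.
\end{proof}

\section{Compression of edge terms}\label{sec:comp}

We shall repeatedly move the ends of an edge $e$ from $(u,v)$ to $(u',v')$. For such a move, define seminorms $s_e$ and $\mu_e$ by
\begin{equation}\label{smu}
s_e(x)^2=\|x_u-x_{u'}\|^2+\|x_v-x_{v'}\|^2,\qquad \mu_e(x)=\|x_{u'}-U_ex_{v'}\| .
\end{equation}
The four vertices need not be distinct. The triangle inequality gives
\begin{equation}\label{tri}
\big|\,\|x_u-U_ex_v\|-\mu_e(x)\big|\le\sqrt2\,s_e(x).
\end{equation}

\begin{lemma}\label{move}
Let $\|B_e\|,\|B_e'\|\le c$. Then $A_e(u,v)=A_e(u',v')+\Lambda_e+\Theta_e$, where $\Lambda_e$ is an explicit sum of a matrix supported on $\{u,u'\}$ and one supported on $\{v,v'\}$, and
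\begin{equation}\label{moveerr}
|x^*\Theta_ey|\le c\big(s_e(x)s_e(y)+\sqrt2\,s_e(x)\mu_e(y)+\sqrt2\,\mu_e(x)s_e(y)\big).
\end{equation}
In particular $\Theta_e\dom2c(s_e^2+\mu_e^2)$, and $\Theta_e=0$ if neither end moves.
\end{lemma}

\begin{proof}
Put $(z_0,z_1,z_2,z_3)=(x_u,x_{u'},U_ex_{v'},U_ex_v)$ and $\Delta_j=z_{j+1}-z_j$. Define $z_j'$ and $\Delta_j'$ in the same way from $y$. Expansion shows that
\[
z_0^*B_ez_3'=z_1^*B_ez_2'-\Delta_0^*B_ez_1'+z_2^*B_e\Delta_2'-\sum_{0\le j<l\le2}\Delta_j^*B_e\Delta_l' .
\]
The first term belongs to $A_e(u',v')$. We assign the next two to $\Lambda_e$ and the rest to $\Theta_e$. Reversing the order of the four vectors treats $z_3^*B_e'z_0'$ and produces the pairs $j>l$. Hence $|x^*\Theta_ey|\le c\sum_{j\ne l}\|\Delta_j\|\|\Delta_l'\|$, which gives (\ref{moveerr}). Finally, the matrix $\left[\begin{smallmatrix}1&\sqrt2\\ \sqrt2&0\end{smallmatrix}\right]$ has norm $2$.
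\end{proof}

On an ordinary expander, a vector of small energy is close to a constant. For a connection graph the constants must be replaced by a slightly larger space.

\begin{lemma}\label{poinc}
Let $X$ be a loopless connection graph with unit weights, at most $\tau$ vertices, $m_X\le\tau$ edges and conductance at least $\phi$, where $1/\phi=\Ot(1)$. Let $K_X$ be its Laplacian and $D_X=\operatorname{diag}(\deg(v)I_k)$. In $\Ot(m_X)$ operations one finds, w.h.p., a matrix $\Pi$ of rank $\Ot(1)$, in factored form, with
\[
D_X[x-\Pi x]\le\Ot(1)\,K_X[x]\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Let $W=I-\frac12D_X^{-1/2}K_XD_X^{-1/2}$, so that $0\preceq W\preceq I$. Let $W_0$ be the corresponding matrix of the underlying ordinary graph. Then $\|W_{uv}\|\le(W_0)_{uv}$. For $t_0=\lceil4\phi^{-2}\ln\tau\rceil$, Cheeger's inequality gives
\[
\tr W^{t_0}\le k\tr W_0^{t_0}\le2k .
\]
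Put $t=jt_0$ and $Q=W^t$, where $j=O(\log(k\tau))$ is such that $(4k+1)2^{-j}\sqrt{k\tau}\le1/(2\tau)$. At most $4k$ eigenvalues of $Q$ exceed $2^{-j}$.

We approximate the range of $Q$ by random vectors, as in \cite{HMT}. Let $\zeta_1,\dots,\zeta_r$ be independent vectors of random signs, and let $P$ be the orthogonal projector onto the span of the $Q\zeta_l$. We claim that, for a suitable $r=O(k\log(k\tau))$, w.h.p.
\begin{equation}\label{range}
\|(I-P)Q\|\le1/\tau .
\end{equation}
Each $Q\zeta_l$ is within $2^{-j}\sqrt{k\tau}$ of its projection onto the span of the eigenvectors with eigenvalue above $2^{-j}$. Among these projections choose a basis of their span with maximal volume, indexed by $J$. Then $|J|\le4k$, and by Cramer's rule every projection has coefficients of modulus at most one in this basis. Thus
\begin{equation}\label{allsmall}
\|(I-P_J)Q\zeta_l\|\le1/(2\tau)\qquad\text{for all }l,
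\end{equation}
where $P_J$ projects onto the span of the $Q\zeta_l$ with $l\in J$.

Now fix any set $J$ with $|J|\le4k$, and condition on its vectors. If $\|(I-P_J)Q\|>1/\tau$, there is a vector $a$ with $\|a\|>1/\tau$ and $\|(I-P_J)Q\zeta\|\ge|a^*\zeta|$ for all $\zeta$. Since $\mathbb E|a^*\zeta|^4\le3\|a\|^4$, the Paley--Zygmund inequality gives $|a^*\zeta|^2\ge\|a\|^2/2$ with probability at least $1/12$. So (\ref{allsmall}) has conditional probability at most $(11/12)^{r-4k}$. A union bound over at most $(r+1)^{4k}$ sets proves (\ref{range}).

Take a spanning tree of $X$. Let $\mathcal P$ be the $k$-dimensional space of vectors with $x_u=U_ex_v$ on all its edges. Given $x$, let $x^0\in\mathcal P$ agree with $x$ at one vertex. Cauchy--Schwarz along tree paths gives $D_X[x-x^0]\le2\tau^2K_X[x]$. With $z=D_X^{1/2}x$ and $z^0=D_X^{1/2}x^0$, write
\[
z=(I-Q)z+Q(z-z^0)+Qz^0 .
\]
Here $\|(I-Q)z\|^2\le z^*(I-W^t)z\le\frac t2K_X[x]$. By (\ref{range}), the distance from $z$ to the space $\operatorname{range}P+QD_X^{1/2}\mathcal P$ is therefore at most $(\sqrt{t/2}+\sqrt2)K_X[x]^{1/2}$. Let $P'$ be the orthogonal projector onto this space, and take $\Pi=D_X^{-1/2}P'D_X^{1/2}$. Its computation needs $t(r+k)$ products with $W$ and one orthogonalization.
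\end{proof}

In the rest of this section, $\Gamma$ is a connection graph with $\nu\le\tau$ vertices, at most $\tau$ edges, weights $c_e$ and Laplacian $K$. Loops are allowed, and they count twice in degrees.

\begin{lemma}\label{pieces}
Let $0<\eta\le\frac12$ and $\log(1/\eta)=\Ot(1)$. In $\Ot(\tau)$ operations one can, w.h.p., change the gauge, move each edge $(u,v)$ of $\Gamma$ to some $(u',v')$, and partition the moved edges into pieces $X$, so that the following hold.
\begin{enumerate}
\item[(i)] The pairs $(u,u')$ and $(v,v')$ take $\Ot(\nu)$ distinct values, and $\sum_ec_es_e^2\preceq\eta^2K$.
\item[(ii)] $\sum_X|V(X)|=\Ot(\nu)$, and the Laplacians of the pieces satisfy $\sum_XK_X\preceq4K$.
\item[(iii)] Let $D_X=\operatorname{diag}(d_vI_k)$ contain the weighted degrees in $X$. Each piece comes with a factored matrix $\Pi_X$ on $V(X)$, of rank $\Ot(1)$, such that $D_X[x-\Pi_Xx]\le hK_X[x]$ for all $x$. Here $1\le h=\Ot(1)$.
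\end{enumerate}
Each piece is loopless or has a single vertex.
\end{lemma}

\begin{proof}
Form weight classes successively: $\theta_j$ is the largest weight not yet classified, and class $j$ consists of the edges with weights in $(\theta_j/2,\theta_j]$. Let $\Gamma_j$ be the spanning subgraph formed by the classes up to $j$, with no edges for $j\le0$. Let $\nu_j$ be its number of components.

Insert the edges in order of decreasing weight to build a maximum spanning forest, and choose a gauge with $U_e=I$ on it. During the insertion keep one representative vertex in each component. When two components merge, the smaller adopts the representative of the larger. Each vertex thus has at most $1+\log_2\nu$ representatives in all.

Put $j_0=\lceil\log_2(4\tau^2/\eta^2)\rceil$. Move the ends of an edge $e$ of class $j$ to their representatives in $\Gamma_{j-j_0}$. Each end is joined to its representative by at most $\tau$ forest edges, all of weight at least $2^{j_0-1}c_e$. Hence $c_es_e^2\preceq4\tau2^{-j_0}K$, which proves (i). By (\ref{tri}), the moved edges have Laplacian at most $(1+\sqrt2\eta)^2K\preceq4K$.

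All moved edges that are loops at a given vertex form one piece, with $\Pi_X=I_k$. The other moved edges of class $j$ join representatives of distinct components of $\Gamma_{j-j_0}$ that are merged in $\Gamma_j$. They therefore touch at most $2(\nu_{j-j_0}-\nu_j)$ vertices, and these numbers sum to at most $2j_0\nu$. Apply Corollary \ref{exp} to the disjoint union of these unweighted graphs, one for each class. This gives (ii). The weights in each resulting piece differ by at most a factor of two, so Lemma \ref{poinc} gives (iii).
\end{proof}

\begin{theorem}\label{compress}
Let $F=\sum_eA_e(u,v)$ be a sum of edge terms on $\Gamma$ whose coefficients have norm at most $\beta c_e$, where $1\le\beta=\Ot(\tau)$. In $\Ot(\tau)$ operations one finds, w.h.p., a matrix $\widetilde F$ on the same vertices, of cost $\Ot(\beta^2\nu)$, with $F-\widetilde F\dom K$.
\end{theorem}

\begin{proof}
Use Lemma \ref{pieces} with $\eta=1/(14\beta)$. Let $F_X$ be the sum of the moved edge terms in $X$. By Lemma \ref{move},
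\[
F=\sum_XF_X+\sum_e\Lambda_e+\sum_e\Theta_e .
\]
The matrix $\sum\Lambda_e$ has $\Ot(\nu)$ nonzero blocks, and we keep it. We drop $\sum\Theta_e$, for which (\ref{moveerr}) and Cauchy--Schwarz give $\sum\Theta_e\dom\beta(\eta^2+4\sqrt2\eta)K\preceq\frac12K$. If $X$ has one vertex, we keep the single block $F_X$.

Let $X$ be loopless. For an edge $e$ of $X$ with ends $u,v$, put
\[
Q_e=\beta^{-1}D_X^{-1/2}A_e(u,v)D_X^{-1/2},\qquad q_e=\min\{1,\rho c_e(d_u^{-1}+d_v^{-1})\}.
\]
Then $\|Q_e\|\le c_e/\sqrt{d_ud_v}$ and $\sum q_e\le\rho|V(X)|$. If $q_e<1$, then $\|Q_e\|\le q_e/\rho$. Moreover, $Q_eQ_e^*/q_e$ and $Q_e^*Q_e/q_e$ are then at most $c_e/(\rho(d_u+d_v))$ times the identity on $\{u,v\}$, and these bounds sum to at most $I/\rho$. Apply Theorem \ref{bern} with $\varepsilon=1/(16\beta h)$ and $\rho=\Ot(\beta^2)$. It yields a matrix $\widehat F_X$ with $\Ot(\beta^2|V(X)|)$ nonzero blocks and $F_X-\widehat F_X\dom D_X/(16h)$. Replace $F_X$ by
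\[
\widetilde F_X=F_X-(I-\Pi_X)^*(F_X-\widehat F_X)(I-\Pi_X).
\]
This is $\widehat F_X$ plus a matrix of rank $\Ot(1)$ on $V(X)$, whose factors are computed once in $\Ot(|E(X)|)$ operations. By Lemma \ref{pieces}(iii), $F_X-\widetilde F_X\dom K_X/16$. Since $\sum K_X/16\preceq K/4$, the theorem follows.
\end{proof}

We also need a sparse subgraph. Sparsifiers of connection graphs appear in \cite{KLPSS}. We derive the required operation count from Lemma \ref{pieces}, using the sampling method of \cite{SS}.

\begin{lemma}\label{sparse}
In $\Ot(\tau)$ operations one finds, w.h.p., a reweighted subgraph of $\Gamma$ with $\Ot(\nu)$ edges whose Laplacian satisfies $\frac13K\preceq\widehat K\preceq K$.
\end{lemma}

\begin{proof}
Use Lemma \ref{pieces} with $\eta=1/(2\tau)$. For $e\in X$, let $G_e$ be the matrix of the form $c_e\mu_e^2$ in a basis of $\operatorname{range}\Pi_X$. Put $\lambda_e=\tr((\sum_{f\in X}G_f)^+G_e)$, where $+$ denotes the pseudoinverse. Then $\sum_{e\in X}\lambda_e\le\operatorname{rank}\Pi_X$. Since $K_X\preceq2D_X$,
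\[
c_e\mu_e(\Pi_Xx)^2\le\lambda_eK_X[\Pi_Xx]\le\lambda_e(2+4h)K_X[x]\le24h\lambda_eK[x].
\]
The vector $z=x-\Pi_Xx$ satisfies $D_X[z]\le4hK[x]$, and
\[
\|x_u-U_ex_v\|\le\sqrt2s_e(x)+\|z_{u'}\|+\|z_{v'}\|+\mu_e(\Pi_Xx).
\]
Hence the Laplacian $K_e$ of the original edge satisfies $K_e\preceq\omega_eK$, where
\[
\omega_e=96h\,(\eta^2+c_e/d_{u'}+c_e/d_{v'}+\lambda_e),\qquad \sum_e\omega_e=\Ot(\nu).
\]
Apply Theorem \ref{bern} with $Q_e=(K^+)^{1/2}K_e(K^+)^{1/2}$, $q_e=\min\{1,\rho\omega_e\}$, $\varepsilon=\frac12$ and $\rho=\Ot(1)$. Give each sampled edge the weight $2c_e/(3q_e)$.
\end{proof}

\section{Construction and cost of the splitting}\label{sec:main}

Fix a certificate for $A$. Round each $p_e$ up to a power of two, which at most doubles the sum in (\ref{tau}). Let $\deg_p(v)$ count the edges at $v$ with $p_e=p$. For powers of two $p$ and $\Delta$, form the \emph{group} of all edges $e=(u,v)$ with
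\[
p_e=p,\qquad \Delta\le\min\{\deg_p(u),\deg_p(v)\}<2\Delta .
\]
There are $O(\log^2\tau)$ nonempty groups. Let group $g$ have P\'eclet number $p_g$ and $m_g$ edges, which touch $n_g$ vertices. Then $m_g\le2\Delta n_g$, and each of these vertices contributes at least $p_g\sqrt\Delta$ to the rounded sum in (\ref{tau}). Consequently
\begin{equation}\label{groups}
p_gn_g\le2\tau,\qquad p_g\sqrt{m_gn_g}\le3\tau .
\end{equation}

\begin{lemma}\label{backbone}
In $\Ot(\tau)$ operations one finds, w.h.p., a reweighted spanning forest $T$ of $G$, with the same components as $G$, such that
\[
L_T\preceq L,\qquad \sum_{e\in E}p_ew_er_e=\Ot(\tau).
\]
Here $L_T$ is the Laplacian of $T$, and $r_e$ is the sum of the reciprocal new weights on the path in $T$ between the ends of $e$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{sparse} to each group, with the unitary matrices $U_e\oplus1$ of order $k+1$. This approximates the connection Laplacian and the ordinary Laplacian of the group simultaneously. In particular, each cut keeps at least a third of its weight. Denote the new weights by $\widehat w_e$, with $\widehat w_e=0$ on discarded edges.

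Take $p_e$ parallel copies of each retained edge, all of weight $\widehat w_e$. By (\ref{groups}) this gives $\Ot(\tau)$ edges. Theorem \ref{tree}, applied to each component, yields a forest $T$ with $\sum p_e\widehat w_er_e=\Ot(\tau)$. It contains at most one copy of any edge, so $L_T\preceq L$. Finally, for each group,
\[
\sum_{e\in g}w_er_e=\sum_{f\in T}\widehat w_f^{-1}\sum_{e\in g\text{ crossing }f}w_e\le3\sum_{e\in g}\widehat w_er_e,
\]
where $e$ crosses $f$ if deleting $f$ from $T$ separates the ends of $e$.
\end{proof}

From now on the gauge is such that $U_e=I$ on $T$. Define vertex loads, extended additively to sets, and the number of levels by
\[
\sigma(v)=2+\max_{e\ni v}p_e+\sum_{e\ni v}p_ew_er_e,\qquad d=\lceil\log_2\sigma(V)\rceil .
\]
An empty maximum is zero. We have $\sigma(V)=\Ot(\tau)$ and $d=O(\log(k\tau))$. For $C\subseteq V$, let $\partial C$ be the set of its neighbours in $T$ outside $C$.

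\begin{lemma}\label{roots}
In $\Ot(n)$ operations one finds sets $V=R_0\supseteq R_1\supseteq\dots\supseteq R_d=\emptyset$ such that
\begin{enumerate}
\item[(i)] each component $C$ of $T-R_i$ has $\sigma(C)\le2^i$ and $|\partial C|\le2$;
\item[(ii)] each component of $T-R_{i+1}$ contains at most two vertices of $R_i$;
\item[(iii)] $|R_i|\le4\sigma(V)/2^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $R_d=\emptyset$. To obtain $R_i$ from $R_{i+1}$, consider each component $C$ of $T-R_{i+1}$ with $\sigma(C)>2^i$. Add a weighted centroid of $C$, that is, a vertex whose removal leaves components of load at most $\sigma(C)/2$. If $|\partial C|=2$, also add the median in $T$ of the centroid and the two boundary vertices. This median lies in $C$.

A new component with three boundary vertices would contain their median. But the median of any three of the vertices just named has been removed, so (i) holds. Property (ii) is clear. Fewer than $2\sigma(V)/2^i$ vertices are added at level $i$, which gives (iii). Since all loads exceed one, (i) forces $R_0=V$.
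\end{proof}

A \emph{front of level $i$} is a set $(C\cap R_i)\cup\partial C$, where $C$ is a component of $T-R_{i+1}$ that meets $R_i$. It is a subset of $R_i$ with at most four vertices. We call a matrix \emph{local} if it is a sum of matrices supported on fronts. Every vertex lies in a front, so block diagonal matrices are local.

\begin{lemma}\label{elim}
Let $M$ be local and positive definite. Let $M_i$ be its Schur complement on $R_i$, partitioned according to $f=R_i\setminus R_{i+1}$ and $c=R_{i+1}$. Then $(M_i^{ff})^{-1}$, $M_i^{fc}$ and $M_i^{cf}$ have $O(|R_i|)$ nonzero blocks. All these matrices can be computed in $\Ot(n)$ operations.
\end{lemma}

\begin{proof}
Schur complements and principal submatrices of a positive definite matrix are positive definite, so the inverses exist. We show by induction that $M_i$ is a sum of matrices supported on fronts of level at least $i$.

A vertex of $R_i\setminus R_{i+1}$ lies in just one such front, namely that of its component $C$ in $T-R_{i+1}$. Hence the sets $C\cap R_i$ are eliminated independently, each in $O(k^3)$ operations, with an update supported on $\partial C$. If $\partial C\ne\emptyset$, let $j$ be the largest index for which $C$ is a component of $T-R_j$. Then $i<j<d$, and $\partial C$ lies in the front of the component of $T-R_{j+1}$ that contains $C$. This completes the induction and gives the counts.
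\end{proof}

\begin{theorem}\label{chain}
In $\Ot(\tau)$ operations one constructs, w.h.p., a splitting (\ref{split}) in which $M$ is local, and each $N_i$ is supported on $R_i$, has cost $\Ot(\tau/2^i)$, satisfies (\ref{sector}), and obeys
\begin{equation}\label{Nbound}
H(N_i)\preceq6000\,d^2\,2^iL .
\end{equation}
\end{theorem}

\begin{proof}
\emph{1) Shortening the edges.} Let $E_i$ be the set of edges $e=(u,v)$ whose path in $T$ meets $R_i$. For $e\in E_i$, let $u_i$ and $v_i$ be the first and last vertices of $R_i$ on this path. If $u\notin R_i$, then $u_i$ is one of the at most two boundary vertices of the component of $u$ in $T-R_i$. So all these vertices are found by $O(md)$ ancestor queries in $T$. Put
\[
t_{e,i}(x)^2=\|x_u-x_{u_i}\|^2+\|x_v-x_{v_i}\|^2 .
\]
For a component $C$ of $T-R_i$, let $L_C$ be the Laplacian of the edges of $T$ with an end in $C$. These edge sets are disjoint for distinct $C$. If $u\in C$, Cauchy--Schwarz gives $\|x_u-x_{u_i}\|^2\le r_eL_C[x]$, and the same holds for $v$. Summing over all ends, we get
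\begin{equation}\label{trim}
\sum_{e\in E_i}p_ew_et_{e,i}^2\preceq\sum_C\sigma(C)L_C\preceq2^iL .
\end{equation}
Also, by the definition of $\sigma$,
\begin{equation}\label{still}
p_e\ge2^i\quad\Longrightarrow\quad u,v\in R_i .
\end{equation}

\emph{2) Artificial dissipation and compression.} Put $c_{e,i}=\min\{p_e,2^i\}w_e$ and
\[
K_i[x]=\sum_{e\in E_i}c_{e,i}\|x_{u_i}-U_ex_{v_i}\|^2,\qquad
F_i=\sum_{e\in E_i}A_e(u_i,v_i)+36\,i\,K_i .
\]
Then $F_0=A-D$ and $F_d=0$. We construct matrices $\widetilde F_i$ supported on $R_i$, of cost $\Ot(\tau/2^i)$, with
\begin{equation}\label{Ftilde}
\widetilde F_0=F_0,\qquad \widetilde F_d=0,\qquad F_i-\widetilde F_i\dom K_i .
\end{equation}
For $0<i<d$, treat the groups separately. The part of $F_i$ due to group $g$ is a block diagonal matrix on $R_i$ plus a sum of edge terms with coefficients $B_e-36ic_{e,i}I$ and $B_e'-36ic_{e,i}I$. Theorem \ref{compress} applies to this sum, with the weights $c_{e,i}$ and
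\[
\beta=\max\{1,p_g/2^i\}+36d .
\]
If $p_g\le2^i$, the result has cost $\Ot(|R_i|)$. If $p_g>2^i$, then by (\ref{still}) the edges have not moved, so they touch $n_g$ vertices. In that case we keep the cheaper of the uncompressed and compressed sums. By (\ref{groups}) its cost is
\[
\Ot\big(\min\{m_g,\,p_g^24^{-i}n_g\}\big)\le\Ot\big(2^{-i}p_g\sqrt{m_gn_g}\big)=\Ot(\tau/2^i).
\]
Summation over the groups gives (\ref{Ftilde}).

\emph{3) The splitting.} Fix $i<d$. For $e\in E_i$, consider the move from $(u_i,v_i)$ to
\[
(u',v')=\begin{cases}(u_{i+1},v_{i+1}),&e\in E_{i+1},\\ (u_i,v_i),&e\notin E_{i+1}.\end{cases}
\]
Let $s_e,\mu_e,\Lambda_e,\Theta_e$ refer to this move, and abbreviate $c_e=c_{e,i+1}$. Define
\begin{gather*}
P_i=\sum_{e\in E_i}\big(\Lambda_e+252d^2c_es_e^2\big)+\sum_{e\in E_i\setminus E_{i+1}}\big(A_e(u',v')+36(i+1)c_e\mu_e^2\big),\\
N_i=P_i+\widetilde F_{i+1}-\widetilde F_i .
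\end{gather*}
If $u'\ne u_i$, then $u_i$ lies in a component $C$ of $T-R_{i+1}$ and $u'\in\partial C$. The same holds at the other end. If $e\notin E_{i+1}$, then $u_i$ and $v_i$ lie in one such component. So $P_i$ is a block diagonal matrix on $R_i$ plus matrices supported on fronts of level $i$. It has $O(|R_i|)$ nonzero blocks and is assembled in $\Ot(\tau)$ operations. Hence $N_i$ has the stated support and cost. The sum of the $N_i$ telescopes, so
\[
M=A+\sum_iN_i=D+\sum_iP_i
\]
is local.

\emph{4) The sector condition.} Put
\[
Y=\sum_{e\in E_i}c_e(s_e^2+\mu_e^2),\qquad
Z=\sum_{e\in E_i}c_e\big(252d^2s_e^2+36(i+1)\mu_e^2\big)-36iK_i .
\]
Clearly $K_{i+1}\preceq Y$. By (\ref{tri}) and $c_{e,i}\le c_e$, we have $K_i[x]\le\sum c_e(\mu_e(x)+\sqrt2s_e(x))^2$. Thus $K_i\preceq3Y$. The inequality
\[
36i(\mu+\sqrt2s)^2\le36i\Big(\big(1+\tfrac1{2d}\big)\mu^2+2(1+2d)s^2\Big)\le(36i+18)\mu^2+216d^2s^2
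\]
also gives $18Y\preceq Z$, while $Z\preceq252d^2Y$ is immediate. By Lemma \ref{move},
\[
N_i-Z=-\sum_{e\in E_i}\Theta_e+(\widetilde F_{i+1}-F_{i+1})-(\widetilde F_i-F_i).
\]
If $p_e\ge2^{i+1}$, the edge does not move, by (\ref{still}), and $\Theta_e=0$. Otherwise $c_e=p_ew_e$ bounds its coefficients. Hence $\sum\Theta_e\dom2Y$, and (\ref{Ftilde}) gives $N_i-Z\dom6Y$. Therefore
\[
12Y\preceq H(N_i)\preceq258d^2Y,\qquad S(N_i)\dom6Y\preceq\tfrac12H(N_i).
\]
This is (\ref{sector}).

\emph{5) The size of $N_i$.} Let $t_e'=t_{e,i+1}$ for $e\in E_{i+1}$, and $t_e'=t_{e,i}$ otherwise. For the original ends $u,v$ of $e$ we have, at every $x$,
\[
s_e^2\le2t_{e,i}^2+2t_e'^2,\qquad \mu_e^2\le3\|x_u-U_ex_v\|^2+3t_e'^2 .
\]
Since $c_e\le p_ew_e$, (\ref{trim}) gives $\sum c_et_{e,i}^2\preceq2^iL$ and $\sum c_et_e'^2\preceq3\cdot2^iL$. Since also $c_e\le2^{i+1}w_e$, we obtain $Y\preceq(2+15+6)2^iL$. Now $258\cdot23<6000$ proves (\ref{Nbound}).

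Only $\Ot(1)$ applications of Theorem \ref{compress} and Lemma \ref{sparse} were made. This gives the operation count and the probability.
\end{proof}

We run Algorithm \ref{alg} with the periods $\ell_i=2^{d-1-i}$. Forming every iterate would be too expensive. However, $g_{i,s}$ depends only on the restrictions of the means to $R_i$, and a W-cycle computes just these.

\begin{algorithm}\label{cycle}
Level $i$ stores two vectors $y_i,y_i^-$ on $R_i$, both initially the restriction of $x^{(0)}$. In the notation of Lemma \ref{elim}, the procedure $\mathrm{Cycle}(i,r)$ is as follows.
\begin{itemize}
\item Put $\widehat r=r+N_iy_i+S_i(y_i-y_i^-)$.
\item If $i<d-1$, put $r'=\widehat r_c-M_i^{cf}(M_i^{ff})^{-1}\widehat r_f$. Call $\mathrm{Cycle}(i+1,r')$ twice in succession, and let $z_c$ be the mean of the two results. If $i=d-1$, the vector $z_c$ is empty.
\item Put $z_f=(M_i^{ff})^{-1}(\widehat r_f-M_i^{fc}z_c)$. Replace $(y_i^-,y_i)$ by $(y_i,z)$, and return $z$.
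\end{itemize}
\end{algorithm}

\begin{lemma}\label{same}
The $s$th call of $\mathrm{Cycle}(0,b)$ returns the vector $y_{0,s}$ of Algorithm \ref{alg}. Each such call costs $\Ot(\tau)$ operations.
\end{lemma}

\begin{proof}
Consider step $t$ of Algorithm \ref{alg}, and let $g_j$ be its current source of level $j$. It is supported on $R_j$. Define
\[
\widehat r_0=b+g_0,\qquad \widehat r_{i+1}=(\widehat r_i)_c-M_i^{cf}(M_i^{ff})^{-1}(\widehat r_i)_f+g_{i+1}.
\]
Elimination of $R_i\setminus R_{i+1}$ leaves a source supported on $R_{i+1}$ unchanged. By induction on $i$, therefore,
\[
M_i\,x^{(t)}|_{R_i}=\widehat r_i+\sum_{j>i}g_j,\qquad\text{and so}\qquad M_i^{ff}x_f^{(t)}+M_i^{fc}x_c^{(t)}=(\widehat r_i)_f .
\]
The periods are nested, so $\widehat r_i$ is constant during a period of level $i$. The last equation thus holds for the mean over that period as well. For $i<d-1$ the period consists of two periods of level $i+1$, and for $i=d-1$ it is a single step. Following the order of execution, we see that the $s$th call at level $i$ has $\widehat r=\widehat r_i$ and returns $y_{i,s}|_{R_i}$.

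One call at level $0$ causes $2^i$ calls at level $i$. Apart from recursion, each costs $\Ot(\tau/2^i)$, by Lemmas \ref{roots} and \ref{elim} and Theorem \ref{chain}. There are $d=\Ot(1)$ levels.
\end{proof}

\begin{theorem}\label{main}
Let $A$ be positive definite, and let a certificate of size $\tau$ be given. In $\Ot(\tau)$ operations of exact arithmetic one constructs, w.h.p., a stationary iteration for (\ref{sys}) whose steps cost $\Ot(\tau)$ operations each and whose iteration matrix satisfies
\[
\|\mathcal Tx\|_H\le\tfrac12\|x\|_H\qquad\text{for all }x .
\]
It is induced by an extended $P$-regular splitting. When the construction succeeds, it yields for every $b$ and every $0<\epsilon\le\frac12$ a vector $x$ with
\[
\|x-A^{-1}b\|_H\le\epsilon\|A^{-1}b\|_H
\]
in $\Ot(\tau\log(1/\epsilon))$ operations.
\end{theorem}

\begin{proof}
Take the splitting of Theorem \ref{chain} and put $q=12000d^3$. One step initializes Algorithm \ref{cycle} with $x^{(0)}$, calls $\mathrm{Cycle}(0,b)$ $q$ times, and returns the mean $\bar x$ of the results. By Lemma \ref{same}, this costs $\Ot(\tau)$ operations, and $\bar x$ is the mean of the first $q\ell_0$ iterates of Algorithm \ref{alg}. Convexity, (\ref{energy}) and (\ref{Nbound}) give
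\[
H[\bar x-x_*]\le\frac1{2q}\sum_{i=0}^{d-1}2^{-i}H(N_i)[x^{(0)}-x_*]\le\frac{3000d^3}{q}L[x^{(0)}-x_*]\le\frac14H[x^{(0)}-x_*].
\]
The map $\mathcal T:x^{(0)}-x_*\mapsto\bar x-x_*$ is linear and independent of $b$. Starting from zero, $\lceil\log_2(1/\epsilon)\rceil$ steps reach the required accuracy.

The iteration is that of the splitting $\mathcal M=A(I-\mathcal T)^{-1}$, $\mathcal N=\mathcal M-A$. We have the identity (see \cite[Lemma 3.3]{ZLZ})
\[
A-\mathcal T^*A\mathcal T=(I-\mathcal T)^*(\mathcal M^*A^{-*}A+\mathcal N)(I-\mathcal T).
\]
Its left side has Hermitian part at least $\frac34H$. Hence the splitting is extended $P$-regular.
\end{proof}

\begin{remark}
Every positive definite matrix has a certificate: take its graph, with $U_e=I$ and sufficiently small weights. A bound independent of the $p_e$ would therefore apply to $\left[\begin{smallmatrix}\delta I&B\\-B^*&\delta I\end{smallmatrix}\right]$ for every sparse $B$ and every $\delta>0$. For the right-hand side $(b,0)$, the second part of the solution is $(\delta^2I+B^*B)^{-1}B^*b$. Such a bound would thus solve arbitrary sparse systems at nearly linear cost. See \cite{KZ} for a related hardness result on symmetric matrices with singular $2\times2$ edge weights.
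\end{remark}

\section{Applications to generalized $M$-matrices and extended $H$-matrices}\label{sec:app}

In this section, a singular value decomposition of a $k\times k$ block is counted as $k^{O(1)}$ operations. It is used only to obtain the certificate.

\begin{corollary}\label{classes}
Let $A$ be positive definite, let $p\ge1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $k=1$, $A$ has $m$ nonzero off-diagonal entries, $H$ is weakly diagonally dominant, and $|S_{uv}|\le p|H_{uv}|$ for $u\ne v$.
\item[(ii)] $A$ is given as a block diagonal matrix plus $m$ edge terms, none a loop, with $B_e,B_e'\preceq0$. The matrices $W_e=-B_e-B_e'$ are nonsingular with condition number at most $p$, and for every $u$,
\[
A_{uu}+A_{uu}^*\succeq\sum_{e=(u,v)}W_e+\sum_{e=(v,u)}U_e^*W_eU_e .
\]
\item[(iii)] $p=1$, $A$ has $m$ nonzero off-diagonal blocks, and $A_{uu}+A_{uu}^*\succeq\sum_{v\ne u}(\|A_{uv}\|+\|A_{vu}\|)I$ for every $u$.
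\end{enumerate}
Then (\ref{sys}) can be solved, w.h.p., to relative error $\epsilon\le\frac12$ in the $H$-norm with
\[
\Ot\big((n+m+p\sqrt{mn})\log(1/\epsilon)\big)
\]
operations.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and (\ref{unif}), it suffices to find a certificate with $p_e\le4p$.

(i) On the graph of $H$ take $w_e=|H_{uv}|$, $U_e=-H_{uv}/|H_{uv}|$ and $p_e=1+p$. Then $H-L$ is diagonal and nonnegative.

(ii) The hypothesis gives $2H[x]\ge\sum_eW_e[x_u-U_ex_v]$. Take $w_e=\lambda_{\min}(W_e)/2$ and $p_e=2p$.

(iii) Use one edge for each nonzero block. Write it in polar form as $A_{uv}=-cQU_e$, with $c=\|A_{uv}\|$ and $0\preceq Q\preceq I$. For $z=U_ex_v$,
\[
\|x_u\|^2+\|z\|^2-2\re\,x_u^*Qz=\tfrac12(I+Q)[x_u-z]+\tfrac12(I-Q)[x_u+z]\ge\tfrac12\|x_u-z\|^2 .
\]
Multiply by $c$ and sum over the edges. This shows that $w_e=c/4$ and $p_e=4$ are admissible.
\end{proof}

\begin{remark}
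With $U_e=I$, case (ii) contains the matrices of Elsner and Mehrmann \cite{EM} for which $A+A^*$ has positive definite block row sums, provided the nonzero blocks $A_{uv}+A_{vu}$ with $u\ne v$ have condition number at most $p$.

Case (ii) also applies with one edge for each nonzero block, written in polar form, and $B_e'=0$. If these blocks are normal with condition number at most $p$, the hypothesis becomes
\[
A_{uu}+A_{uu}^*\succeq\sum_{v\ne u}\big(\langle A_{uv}\rangle+\langle A_{vu}\rangle\big),\qquad \langle Q\rangle=(Q^*Q)^{1/2}.
\]
This is the two-sided dominance condition for extended $H$-matrices in \cite[Section 3]{ZLZ}, taken with unit scaling vector and with the modulus given by unitary diagonalization.
\end{remark}

\begin{example}
Consider a first-order finite volume discretization of a linear symmetric hyperbolic system,
\[
(Ax)_u=C_ux_u+\tfrac12\sum_{v\sim u}\big(J_{uv}(x_u+x_v)+Q_{uv}(x_u-x_v)\big).
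\]
The flux matrices $J_{uv}=-J_{vu}$ are Hermitian, and the dissipation matrices $Q_{uv}=Q_{vu}$ are assumed Hermitian positive definite. The blocks $C_u$ contain the boundary and zeroth-order terms. Then
\[
H[x]=\sum_u\Big(H(C_u)+\tfrac12\sum_{v\sim u}J_{uv}\Big)[x_u]+\tfrac12\sum_{\{u,v\}}Q_{uv}[x_u-x_v].
\]
Suppose that the mesh is connected, that the matrices in the first sum are positive semidefinite, and that one of them is definite. Then $A$ is positive definite and has a certificate with
\[
U_e=I,\qquad w_e=\tfrac12\lambda_{\min}(Q_{uv}),\qquad p_e=\frac{\|J_{uv}\|+\|Q_{uv}\|}{\lambda_{\min}(Q_{uv})}.
\]
For the Rusanov flux, $Q_{uv}=q_{uv}I$ with $q_{uv}\ge\|J_{uv}\|$, so $p_e\le2$. The cost is then $\Ot((n+m)\log(1/\epsilon))$. This holds in every dimension and needs no regularity of the mesh or of the coefficients.
\end{example}

\begin{example}\label{ex:dirac}
The Wilson--Dirac matrix with bare mass $m_0>0$, on a periodic lattice of dimension $\nu$ and side at least three, has diagonal blocks $(\nu+m_0)I$. In direction $j$ its coefficients are $B_e=-\frac12(I-\gamma_j)$ and $B_e'=-\frac12(I+\gamma_j)$, where the $\gamma_j$ are anticommuting Hermitian involutions. So $W_e=I$, and Corollary \ref{classes}(ii) applies with $p=1$, uniformly in $m_0>0$ and in the gauge field $U_e$.

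Take $\nu=k=2$ and $U_e=I$. The blocks $-A_{uu}^{-1}A_{uv}$ are projectors of rank one divided by $2+m_0$. The product of two consecutive projectors along a walk has norm $1$, $1/\sqrt2$ or $0$, according as the walk goes straight, turns or reverses. Hence the norms of the products of these blocks, over all walks of length $t$ from a vertex, sum to
\[
4(1+\sqrt2)^{t-1}(2+m_0)^{-t}.
\]
This is unbounded in $t$ when $m_0<\sqrt2-1$. Block diagonal scalings on the left and right change the sums by a bounded factor. Block diagonal dominance by rows, in any vector norms on the blocks, would keep them bounded. So for these masses no such scaling makes $A$ block diagonally dominant.
\end{example}

\section{Conclusions}\label{sec:end}

A positive definite system whose Hermitian part dominates a given connection Laplacian can be solved in $\Ot(\tau\log(1/\epsilon))$ operations, with high probability and in exact arithmetic. For fixed block size and bounded edge P\'eclet numbers, this is optimal up to logarithmic factors. Nearly linear solvers on arbitrary graphs thus extend from diagonally dominant matrices to upwind hyperbolic systems with well-conditioned numerical dissipation. The exponents hidden in $\Ot$ are large, and the W-cycle is sequential. Whether the same work can be achieved with small parallel depth remains open here.

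\end{document}
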